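\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
\newcommand{\bracket}[3]{\langle #1|#2|#3 \rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcounter{algm}
\newcommand{\boxalgm}[3]{%
\begin{center}
\begin{minipage}{\textwidth}
\centering
\refstepcounter{algm}\label{#1}%
\fbox{\begin{minipage}{0.95\textwidth}#3\end{minipage}}\\[6pt]
Algorithm \thealgm: #2
\end{minipage}
\end{center}}

\begin{document}

\title{A short proof of the quantum speedup of Monte Carlo methods}
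\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanaro proved that a quantum computer can estimate the mean output of any subroutine with variance at most $\sigma^2$, to within $\epsilon$, using the subroutine $\widetilde{O}(\sigma/\epsilon)$ times. We give a short, self-contained proof of this theorem. The algorithm takes one sample and then performs a single run of phase estimation, modified so that its counter advances only while the work register is in its initial state. The analysis consists of one algebraic identity and one conserved inner product. It needs no amplitude estimation, truncation, spectral analysis, binary search or amplification of success probabilities. It also yields the optimal bound $O(\sigma/\epsilon)$, first obtained by Kothari and O'Donnell, and consumes only two copies of the subroutine's output state.
\end{abstract}

% ------------------------------------------------------------------------------

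\section{Introduction}

A Monte Carlo computation expresses a quantity of interest as the mean $\mu$ of the output of a randomised algorithm $\A$, and estimates it by averaging independent runs. If the output has variance at most $\sigma^2$, Chebyshev's inequality guarantees accuracy $\epsilon$ with constant probability after $O(\sigma^2/\epsilon^2)$ runs.

Montanaro~\cite{montanaro15} showed that a quantum computer does almost quadratically better, for every randomised or quantum $\A$. Let $\ket{\psi}$ be the state of $\A$ just before its final measurement, and let $U = 2\proj{\psi}-I$, which costs one use each of $\A$ and $\A^{-1}$. His main theorem~\cite[Theorem 5]{montanaro15} states that, given $\sigma$ and $\epsilon < 4\sigma$, one can estimate $\mu$ to within $\epsilon$ with probability at least $2/3$ from
\[ O(\log R \,\log\log R) \text{ copies of } \ket{\psi} \quad \text{and} \quad O(R \log^{3/2} R \,\log\log R) \text{ uses of } U. \]
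Here $R = \sigma/\epsilon$, and each logarithmic factor is read as being at least 1.

Our aim is to prove this theorem by as little work as possible. Under the same hypotheses, Theorem~\ref{thm:variance} below reaches the same accuracy and success probability with two copies of $\ket{\psi}$ and $O(R)$ uses of $U$. The only results its proof quotes are Chebyshev's inequality and the textbook bound on distinguishing two pure states.

% ------------------------------------------------------------------------------

\subsection{Prior work}

Earlier proofs follow one of two routes. Montanaro's, which extends work of Heinrich~\cite{heinrich02}, is a reduction to amplitude estimation~\cite{brassard02}. The output is centred using one sample, separated into positive and negative parts, truncated, and cut into dyadic ranges. Each range is estimated by a median of runs of amplitude estimation, and the errors are combined by Cauchy--Schwarz. Of these steps we keep only the centring. Related methods were used by Hamoudi and Magniez~\cite{hamoudi19} to improve the bound for relative error, and by Hamoudi~\cite{hamoudi21} to handle unknown variance.

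The second route, and the closest to ours, is that of Kothari and O'Donnell~\cite{kothari23}. They obtained the bound $O(\sigma/\epsilon)$, which is optimal~\cite{nayak99}, from a Grover iterate with complex phases. An analysis of its spectrum shows that, when the second moment is at most 1, phase estimation distinguishes $|\mu| \le \epsilon/2$ from $\epsilon \le |\mu| \le 2\epsilon$. An adaptive binary search turns this test into an estimator, with the failure probabilities of the stages scheduled so that no logarithm is lost. Tang~\cite{tang25} gave another spectral analysis, and an estimator which again refines its answer over several runs of phase estimation. We use the iterate of Kothari and O'Donnell, and our identity~(\ref{eq:key}) is a rearrangement of the calculation at the start of their analysis. What we remove is the spectral argument and the search that follow it. They also show, by further reductions, that $\sigma$ need not be known. That is not part of Montanaro's theorem and we do not reprove it.

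Our other source is the theory of transducers of Belovs, Jeffery and Yolcu~\cite{belovs24}, which builds on~\cite{belovs23}. In their language, (\ref{eq:key}) says that the iterate is a transducer with catalyst $\ket{w}$. Two ideas used below come from that theory: a catalyst need not be supplied if the input is spread over many time slots, and transducers can be composed using a counter which does not move the catalyst. Jeffery, Osborne and Pass~\cite[Lemma 2.12]{jeffery26} use such a counter for amplitude estimation, and Cornelissen, Apers and Gribling~\cite{cornelissen26} convert mean estimators based on amplitude estimation into transducers. We need no theorem from these works.

To our knowledge, two things are new here. One is the observation that the Kothari--O'Donnell iterate, used as a transducer, encodes the mean exactly, so that a single phase measurement suffices. The other is the one-counter procedure of Lemma~\ref{lem:counter}, whose overlap with the ideal state can be computed exactly.

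% ------------------------------------------------------------------------------

\subsection{Techniques}
\label{sec:techniques}

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline Proof & Use of phase estimation & Uses of $U$ \\
\hline Montanaro~\cite{montanaro15} & On each of $O(\log R)$ ranges & $O(R \log^{3/2} R \log\log R)$ \\
Kothari--O'Donnell~\cite{kothari23} & In each of $O(\log R)$ adaptive stages & $O(R)$ \\
Theorem~\ref{thm:variance} & Once & $O(R)$ \\
\hline
\end{tabular}
\end{center}
\caption{Three ways to estimate a mean given a bound $\sigma^2$ on the variance, with $R = \sigma/\epsilon$.}
\label{tab:proofs}
\end{table}

We first outline the argument, which Table~\ref{tab:proofs} compares with its predecessors. Shift and rescale the output of $\A$ so that its mean $\nu$ and its standard deviation are bounded by small constants, and regard it as a diagonal observable $Y$. The iterate of~\cite{kothari23}, up to the sign of $Y$, is $G = U(I+iY)(I-iY)^{-1}$. Applying $G$ to $(I-iY)\ket{\psi}$ shows that
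\begin{equation} \label{eq:key}
G(\ket{\psi} + \ket{w}) = e^{2i\theta}\ket{\psi} + \ket{w}, \qquad \ip{\psi}{w} = 0,
\end{equation}
where $\theta = \arctan \nu$ and the length of $\ket{w}$ is at most the standard deviation. This holds exactly, however heavy the tails of the output are.

If $\ket{w}$ were zero, $\ket{\psi}$ would be an eigenvector and phase estimation~\cite{kitaev95,cleve98} would find $\theta$. One way to carry out phase estimation is to start a counter in uniform superposition over $-N,\dots,-1$ and repeat the following $N$ times: apply $G$ if the counter is non-negative, then add 1 to the counter. The branch ending at $j$ acquires the phase $e^{2ij\theta}$, so a Fourier measurement gives $\theta$ to within $O(1/N)$.

For nonzero $\ket{w}$, the number $e^{2i\theta}$ need not be an eigenvalue of $G$. We therefore make one change: \emph{add 1 to the counter only on the component where the work register is in the state $\ket{\psi}$.} By~(\ref{eq:key}), a round now moves $\ket{\psi}$ forward with phase $e^{2i\theta}$ and leaves $\ket{w}$ where it is. This gives an explicit vector which a round changes only at its two ends. Its inner product with the state of the algorithm is conserved, and this forces the final state to be within $\|w\|$ of the ideal one, for every $N$.

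% ------------------------------------------------------------------------------

\section{Algorithms}

We work in the model of~\cite{montanaro15}. The algorithm $\A$ prepares an $n$-qubit state $\ket{\psi} = \A\ket{0^n}$, measures some of its qubits in the computational basis, and applies a known real function $\phi$ to the outcome. The result is denoted $v(\A)$. Viewing $\phi$ as a function of all $n$ bits, set $X = \sum_x \phi(x)\proj{x}$, so that
\[ \mu := \E[v(\A)] = \bracket{\psi}{X}{\psi}, \qquad \Var(v(\A)) = \|(X-\mu I)\ket{\psi}\|^2. \]
Write $P = \proj{\psi}$ and $U = 2P-I$. We count copies of $\ket{\psi}$ and uses of $U$. As in amplitude estimation, the latter may be controlled. Kets need not be normalised, and $\|w\|$ is the length of $\ket{w}$.

The trace distance between unit vectors $\ket{a}$ and $\ket{b}$ is $\sqrt{1-|\ip{a}{b}|^2}$. If the same measurement is made on both, the probabilities of any event differ by at most this amount~\cite[Section 9.2]{nielsen00}.

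For a positive integer $N$ and $\theta \in \R$, let
\[ \ket{F_\theta} = \frac{1}{\sqrt{N}} \sum_{j=0}^{N-1} e^{2ij\theta}\ket{j}. \]
The states $\ket{F_{\widetilde{\theta}}}$ with $\widetilde{\theta} \in \{0,\pi/N,\dots,(N-1)\pi/N\}$ form the Fourier basis. The next estimate is standard~\cite{cleve98,brassard02}, and we include its proof for completeness.

\begin{lem}
\label{lem:fourier}
Measuring $\ket{F_\theta}$ in the Fourier basis gives an outcome $\widetilde{\theta}$ within $5\pi/N$ of $\theta$ modulo $\pi$, except with probability at most $1/9$.
\end{lem}

\begin{proof}
Consider an outcome at distance $\pi d/N$ from $\theta$ modulo $\pi$, where $0 < d \le N/2$. Summing a geometric series shows that its probability is at most $(N\sin(\pi d/N))^{-2} \le 1/(4d^2)$. On each side of $\theta$ the values of $d$ are spaced 1 apart, so the outcomes with $d>5$ have total probability at most
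\[ \sum_{r \ge 5} \frac{2}{4r^2} \le \sum_{r \ge 5} \left( \frac{1}{2r-1} - \frac{1}{2r+1} \right) = \frac{1}{9}. \qedhere \]
\end{proof}

% ------------------------------------------------------------------------------

\subsection{Estimating a phase with a stalling counter}

We first show how to approximate $\ket{F_\theta}$ given any unitary $G$ that satisfies~(\ref{eq:key}). The vector $\ket{w}$ appears only in the analysis.

\boxalgm{alg:counter}{Writing a phase into a stalling counter}{
{\bf Input:} one copy of $\ket{\psi}$, a unitary $G$ on $n$ qubits, and a positive integer $N$.
\begin{enumerate}
\item Attach an integer counter and prepare $\ket{\xi_0} = \frac{1}{\sqrt{N}} \sum_{j=-N}^{-1} \ket{j}\ket{\psi}$.
\item Repeat the following round $N$ times:
\begin{enumerate}
\item Controlled on the counter being non-negative, apply $G$ to the second register.
\item Apply the unitary $S = \sum_j \ket{j+1}\bra{j} \otimes P + I \otimes (I-P)$.
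\end{enumerate}
\end{enumerate}
}

The operator $S$ costs two uses of $U$. Indeed, a controlled $U$ between two Hadamard gates on a fresh control qubit maps $\ket{0}\ket{a}$ to $\ket{0}P\ket{a} + \ket{1}(I-P)\ket{a}$. We add 1 to the counter if this qubit is 0, and then uncompute the qubit.

\begin{lem}
\label{lem:counter}
Suppose that $G(\ket{\psi}+\ket{w}) = e^{2i\theta}\ket{\psi} + \ket{w}$ with $\theta \in \R$ and $\ip{\psi}{w}=0$. Then Algorithm~\ref{alg:counter} ends with its counter supported on $\{0,\dots,N-1\}$, in a state within trace distance $\|w\|$ of the normalisation of $\ket{F_\theta}(\ket{\psi}+\ket{w})$.
\end{lem}

\begin{proof}
Let $W$ be the unitary applied in one round, and put $\ket{\xi_t} = W^t\ket{\xi_0}$ and $z = e^{2i\theta}$. Then
\begin{align*}
W\ket{j}\ket{\psi} &= \ket{j+1}\ket{\psi} && (j<0),\\
W\ket{j}(\ket{\psi}+\ket{w}) &= z\ket{j+1}\ket{\psi} + \ket{j}\ket{w} && (j \ge 0).
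\end{align*}
Each term of $\ket{\xi_0}$ advances by 1 per round until it reaches 0, and by 0 or 1 per round after that. So for $1 \le t \le N$ the counter of $\ket{\xi_t}$ is supported on $\{t-N,\dots,t-1\}$. Now define
\[ \ket{\Phi} = \sum_{j=-N}^{-1} \ket{j}\ket{\psi} + \sum_{j=0}^{N-1} z^j \ket{j}(\ket{\psi}+\ket{w}). \]
The two formulas for $W$ give
\[ W\ket{\Phi} = \ket{\Phi} - \ket{{-N}}\ket{\psi} + z^N\ket{N}\ket{\psi}. \]
For $1 \le t \le N$, the last two terms are orthogonal to $\ket{\xi_t}$, and hence
\[ \ip{\Phi}{\xi_t} = \bracket{\Phi}{W^\dagger}{\xi_t} = \ip{\Phi}{\xi_{t-1}}. \]
Thus $\ip{\Phi}{\xi_N} = \ip{\Phi}{\xi_0} = \sqrt{N}$. The first sum in $\ket{\Phi}$ is orthogonal to $\ket{\xi_N}$, and the second equals $\sqrt{N}\ket{F_\theta}(\ket{\psi}+\ket{w})$. So $\ket{\xi_N}$ has inner product exactly 1 with $\ket{F_\theta}(\ket{\psi}+\ket{w})$, a vector of squared length $1+\|w\|^2$. The trace distance is therefore
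\[ \sqrt{1 - \frac{1}{1+\|w\|^2}} \le \|w\|. \qedhere \]
\end{proof}

% ------------------------------------------------------------------------------

\subsection{Estimating the mean with bounded variance}

It remains to verify~(\ref{eq:key}) for the iterate of Section~\ref{sec:techniques} and to fix the constants.

\boxalgm{alg:variance}{Estimating the mean from one sample and one phase measurement}{
{\bf Input:} an algorithm $\A$, a number $\sigma$ with $\Var(v(\A)) \le \sigma^2$, and an accuracy $0 < \epsilon < 4\sigma$.
\begin{enumerate}
\item Draw one sample $\widetilde{m}$ of $v(\A)$. Set $Y = (X - \widetilde{m}I)/(9\sigma)$, and let $V$ be the diagonal unitary $(I+iY)(I-iY)^{-1}$.
\item Run Algorithm~\ref{alg:counter} with $G = UV$, taking $N$ to be the least power of 2 with $N \ge 90\pi\sigma/\epsilon$.
\item Measure the counter in the Fourier basis, obtaining $\widetilde{\theta}$.
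\item Output $\widetilde{\mu} = \widetilde{m} + 9\sigma\tan\widetilde{\theta}$ (or $\widetilde{m}$, if $\widetilde{\theta} = \pi/2$).
\end{enumerate}
}

\begin{thm}
\label{thm:variance}
Algorithm~\ref{alg:variance} consumes two copies of $\ket{\psi}$, makes $O(\sigma/\epsilon)$ uses of $U$, and satisfies $|\widetilde{\mu} - \mu| \le \epsilon$ with probability at least $2/3$.
\end{thm}

\begin{proof}
Steps 1 and 2 take one copy of $\ket{\psi}$ each, and $U$ is used $3N = O(\sigma/\epsilon)$ times.

Fix $\widetilde{m}$ and write $Y\ket{\psi} = \nu\ket{\psi} + \ket{u}$, where
\[ \nu = \frac{\mu - \widetilde{m}}{9\sigma}, \qquad \ket{u} = \frac{(X-\mu I)\ket{\psi}}{9\sigma}. \]
Then $\ip{\psi}{u} = 0$ and $\|u\| \le 1/9$. Since $U$ fixes $\ket{\psi}$ and negates $\ket{u}$, the equation $G(I-iY)\ket{\psi} = U(I+iY)\ket{\psi}$ reads
\[ G\big( (1-i\nu)\ket{\psi} - i\ket{u} \big) = (1+i\nu)\ket{\psi} - i\ket{u}. \]
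Dividing by $1-i\nu$ gives~(\ref{eq:key}) with $\theta = \arctan\nu$ and $\ket{w} = -i\ket{u}/(1-i\nu)$. In particular, $\|w\| \le 1/9$. By Lemmas~\ref{lem:fourier} and~\ref{lem:counter}, except with probability at most $1/9+1/9$, the outcome $\widetilde{\theta}$ is congruent modulo $\pi$ to some $\theta'$ with
\[ |\theta' - \theta| \le \frac{5\pi}{N} \le \frac{\epsilon}{18\sigma} < \frac{2}{9}. \]

By Chebyshev's inequality, $|\widetilde{m} - \mu| \le 3\sigma$ except with probability at most $1/9$, and in that case $|\theta| \le |\nu| \le 1/3$. With probability at least $2/3$ both events occur. Then $\theta$ and $\theta'$ lie in $[-5/9,5/9] \subset [-\pi/4,\pi/4]$, where $\tan$ has derivative at most 2. As $\mu = \widetilde{m} + 9\sigma\tan\theta$, we conclude that
\[ |\widetilde{\mu} - \mu| = 9\sigma\,|\tan\theta' - \tan\theta| \le 18\sigma\,|\theta' - \theta| \le \epsilon. \qedhere \]
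\end{proof}

This completes the proof of Montanaro's theorem. The operations that we did not count are of the same kind as those in his algorithm. The counter stays in $\{-N,\dots,N-1\}$, so it can be stored modulo $2N$ in $1+\log_2 N$ qubits. The operator $V$ multiplies $\ket{x}$ by $\exp(2i\arctan((\phi(x)-\widetilde{m})/(9\sigma)))$, which requires a reversible evaluation of $\phi$ and a rotation controlled by its value.

Even the control on $U$ can be dispensed with, at the price of a third copy of $\ket{\psi}$. Because $U\ket{\psi} = \ket{\psi}$, the usual device applies: controlled swaps direct $U$ to the spare copy whenever the control is off.

% ------------------------------------------------------------------------------

\subsection{Estimating the mean with bounded relative error}

The partition function algorithms of~\cite{montanaro15} use mean estimation through a variant for relative error~\cite[Theorem 6]{montanaro15}. This follows from Theorem~\ref{thm:variance}, once the scale of $\mu$ has been found by the same preliminary average as in that paper.

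\boxalgm{alg:relative}{Estimating the mean to a relative accuracy}{
{\bf Input:} an algorithm $\A$ with $\mu>0$, a number $B \ge 1$ with $\Var(v(\A)) \le B\mu^2$, and $\epsilon > 0$.
\begin{enumerate}
\item Let $m$ be the average of $\lceil 32B \rceil$ samples of $v(\A)$. If $m \le 0$ or $\epsilon \ge 1$, output $m$ and stop.
\item Output the median of 39 independent runs of Algorithm~\ref{alg:variance}, each with $\sigma = 2\sqrt{B}\,m$ and accuracy $\epsilon m/2$.
\end{enumerate}
}

\begin{thm}
\label{thm:relative}
Algorithm~\ref{alg:relative} consumes $O(B)$ copies of $\ket{\psi}$ and makes $O(\sqrt{B}/\epsilon)$ uses of $U$. Its output $\widetilde{\mu}$ satisfies $|\widetilde{\mu} - \mu| < \epsilon\mu$ with probability at least $3/4$.
\end{thm}

\begin{proof}
If step 2 is reached, the ratio of $\sigma$ to the accuracy is $4\sqrt{B}/\epsilon > 4$, whatever the value of $m$. This gives the resource bounds.

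By Chebyshev's inequality, $|m-\mu| \le \mu/2$ except with probability at most $1/8$. Assume this holds. If $\epsilon \ge 1$ we are done. Otherwise $\sigma^2 \ge B\mu^2$, so by Theorem~\ref{thm:variance} each run has error at most $\epsilon m/2 < \epsilon\mu$ with probability at least $2/3$. The median obeys the same error bound unless more than half of the runs fail. By Hoeffding's inequality this has probability at most $e^{-39/18} < 1/8$.
\end{proof}

The corresponding number of uses of $U$ in~\cite{montanaro15} is $\widetilde{O}(B/\epsilon)$. The dependence on $\sqrt{B}$ was first obtained in~\cite{hamoudi19}, up to logarithmic factors which are removed by~\cite{kothari23}.

% ------------------------------------------------------------------------------

\end{document}
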